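\documentclass[12pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A first-order view on the equilibrium threshold\\ in a dividend problem with penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Brownian surplus with constant coefficients, from which dividends are paid at a bounded rate. The dividends and a ruin penalty are discounted at possibly different positive rates. Strini and Thonhauser showed that this problem has an explicit equilibrium of threshold type, and we give a shorter, self-contained proof of their theorem. For every threshold, the marginal value minus one solves a first-order linear equation with increasing right-hand side. This yields both the existence of the equilibrium threshold and the Hamilton-Jacobi-Bellman inequalities, with no need for concavity. One application of It\^o's formula then shows that a deviation of duration $h$ gains at most a constant times $h^2$.
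\end{abstract}

\section{Introduction}

Paying dividends rewards the owners of an insurance company, but it also brings ruin closer. For a Brownian surplus and a bounded payout rate, the expected discounted dividends are maximized by a threshold strategy, cf.~\cite{JS} and \cite{AT}. A term which penalizes early ruin was added in \cite{TA} and related to a constraint on the ruin time in \cite{HJ}. If this term has a discount rate of its own, the problem becomes time-inconsistent, and one looks for an equilibrium in the sense of \cite{BKM}. The main result of Strini and Thonhauser, \cite[Theorem 3]{ST}, provides such an equilibrium explicitly when the coefficients are constant.

Their proof, the only one known to us, adapts the method of \cite{ZWW} and has three parts. The equation for the threshold is treated by differentiation and by an inequality from \cite{AT}. The candidate value function is shown to be concave, using continuity of its second derivative at the threshold and the signs of third and fourth derivatives of its components. Finally, a general verification theorem is applied, which rests on the strong Markov property and a differentiation argument. Some global argument is needed besides smooth fit: if the coefficients switch with the surplus, a smooth fit threshold can fail to solve the Hamilton-Jacobi-Bellman (HJB) equation, see \cite{GWWZ}.

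In this note the whole theorem is derived from the fact that the value of the dividends increases with the surplus, while the expected penalty decreases. This monotonicity forces the marginal value of \emph{any} threshold strategy to cross the level one at most once (Lemma \ref{lem:cross}). The lemma replaces both the concavity argument and the inequality from \cite{AT}. The verification is reduced to one identity, which needs neither the Markov property nor a differentiation theorem. The result is Theorem \ref{thm:main}. It also contains the zero threshold case of \cite[Proposition 1]{ST} and a uniform bound on the gain from deviating. The verification theorem of \cite{ST} for variable coefficients is neither used nor reproved.

The candidate solution is that of \cite{ST}, and its ansatz is the one used in \cite{ZWW}. We write it in a factorized form which is familiar from the classical problem, cf.~\cite{GS}. The integrating factor in Lemma \ref{lem:cross} is, up to a constant, the speed density of the controlled diffusion. Sign arguments for the differential equation are well known in time-consistent dividend problems, see \cite{SLG} and, with the speed density, \cite{AV}. Writing a difference of rewards as an integrated HJB defect is standard as well. Our contribution is the observation that these tools apply to the sum of two differently discounted components and settle the problem directly.

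\subsection{Description of the model}

Throughout we fix constants
\[
\mu\in\R,\qquad \sigma,\ \delta,\ \beta,\ L>0,\qquad \lambda\le 0,\qquad 0<\alpha\le1,
\]
and put $\kappa=\sigma^2/2$. The maximal dividend rate $L$ is called $L_{max}$ in \cite{ST}. The set $\Theta$ of admissible controls consists of all Borel functions $l:[0,\infty)^2\to[0,L]$. Given $l\in\Theta$ and a Brownian motion $W$, the surplus started in $x\ge0$ at time $t\ge 0$ follows
\[
dX_s=\bigl(\mu-l(s,X_s)\bigr)\,ds+\sigma\,dW_s,\qquad X_t=x,
\]
up to the time of ruin $\tau=\inf\{s\ge t: X_s\le0\}$. Since the drift is bounded and measurable, there is a unique strong solution, see \cite{Z}. With $e^{-\infty}=0$, the reward is
\begin{equation}\label{eq:J}
J(t,x,l)=\E_{t,x}\left[\int_t^\tau e^{-\delta(s-t)}l(s,X_s)\,ds+\lambda\bigl(e^{-\beta(\tau-t)}-\alpha\bigr)\right].
\end{equation}

\subsection{The penalty as a running reward}

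As in \cite{ST}, let $H(r,s,l)=e^{-\delta(s-r)}l-\lambda\beta e^{-\beta(s-r)}$, which is non-negative for $l\in[0,L]$. Integrating the second term shows that
\begin{equation}\label{eq:JH}
J(t,x,l)=\E_{t,x}\left[\int_t^\tau H\bigl(t,s,l(s,X_s)\bigr)\,ds\right]+\lambda(1-\alpha).
\end{equation}
For a rate $l\in[0,L]$ we use the operator $\A^l=\partial_t+(\mu-l)\,\partial_x+\kappa\,\partial_x^2$.

\section{Equilibrium controls and the extended HJB system}

We recall the two notions from \cite{ST}, where they are adapted from \cite{BKM}.

\begin{definition}\label{def:eq}
For $\hat l,l\in\Theta$, $t\ge0$ and $h>0$, let $l_h$ agree with $l$ at times in $[t,t+h)$ and with $\hat l$ afterwards. We call $\hat l$ an equilibrium control if
\[
\liminf_{h\downarrow0}\frac{J(t,x,\hat l)-J(t,x,l_h)}{h}\ge0\qquad\text{for all }t,x\ge0\text{ and }l\in\Theta.
\]
In this case $J(t,x,\hat l)$ is its equilibrium value function.
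\end{definition}

\begin{definition}\label{def:hjb}
A function $g(r,t,x)=g^r(t,x)$ solves the extended HJB system with control $\hat l\in\Theta$ if for all $r,t,x\ge0$
\begin{align}
\sup_{l\in[0,L]}\bigl\{\A^l g^r(t,x)+H(r,t,l)\bigr\}\Big|_{r=t}&=0,\label{eq:H1}\\
\A^{\hat l(t,x)}g^r(t,x)+H\bigl(r,t,\hat l(t,x)\bigr)&=0,\label{eq:H2}\\
\lim_{T\to\infty}\E_{t,x}\bigl[g^r(T\wedge\tau,X_{T\wedge\tau})\bigr]&=\lambda(1-\alpha),\label{eq:H3}
\end{align}
where $X$ is controlled by $\hat l$.
\end{definition}

By \eqref{eq:H2}, the supremum in \eqref{eq:H1} is then attained at $\hat l(t,x)$. At a threshold, second derivatives in $x$ are taken from the right, as in \cite{ST}.

\section{Verification by a single identity}

For a threshold $b\ge0$ put $\hat l(t,x)=\hat l(x)=L\,1_{\{x\ge b\}}$. The dividend part $v$ and the penalty part $w$ of the reward should solve, on $[0,\infty)$,
\begin{equation}\label{eq:ode}
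\begin{aligned}
\kappa v''+(\mu-\hat l)\,v'+\hat l&=\delta v, &\qquad v(0)&=0,\\
\kappa w''+(\mu-\hat l)\,w'&=\beta w, &\qquad w(0)&=1.
\end{aligned}
\end{equation}
We call $(v,w)$ a \emph{regular solution} if both functions are $\mathcal C^1$ on $[0,\infty)$, are $\mathcal C^2$ on each of $[0,b]$ and $[b,\infty)$, and are bounded together with their first derivatives. For such a pair we define
\begin{align}
\nu(r,t,x)&=e^{-\delta(t-r)}v(x)+\lambda e^{-\beta(t-r)}\bigl(w(x)-1\bigr)+\lambda(1-\alpha),\label{eq:nu}\\
p(x)&=v'(x)+\lambda w'(x)-1.\notag
\end{align}
Thus $p(x)=\partial_x\nu(t,t,x)-1$ is the marginal value minus one.

We shall use that It\^o's formula for $\varphi(X)$ remains valid if $\varphi\in\mathcal C^1$ has a locally Lipschitz derivative, with any Borel version of $\varphi''$. This is the It\^o-Tanaka formula combined with the occupation times formula, see \cite[Ch.~VI, Theorem 1.5 and Corollary 1.6]{RY}.

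\begin{theorem}[Verification]\label{thm:ver}
Let $(v,w)$ be a regular solution of \eqref{eq:ode} such that
\begin{equation}\label{eq:sign}
p\ge0\ \text{ on }[0,b),\qquad p\le0\ \text{ on }[b,\infty).
\end{equation}
Then $\nu$ solves the extended HJB system with control $\hat l$, and $J(t,x,\hat l)=\nu(t,t,x)$. Moreover, for all $t,x\ge0$, $l\in\Theta$ and $h>0$,
\begin{equation}\label{eq:gain}
J(t,x,l_h)-J(t,x,\hat l)\le \tfrac12 Kh^2,\qquad K=L\,|\lambda|\,|\beta-\delta|\,\|w'\|_\infty.
\end{equation}
In particular, $\hat l$ is an equilibrium control.
\end{theorem}

\begin{proof}
Inserting \eqref{eq:ode} into \eqref{eq:nu} gives \eqref{eq:H2}. Replacing the rate $\hat l(x)$ there by $l\in[0,L]$ adds $(\hat l(x)-l)(\partial_x\nu-e^{-\delta u})$, where $u=t-r$. Hence
\begin{equation}\label{eq:defect}
\A^l\nu^r(t,x)+H(r,t,l)=D(u,x,l):=\bigl(\hat l(x)-l\bigr)\Bigl[e^{-\delta u}p(x)+\lambda\bigl(e^{-\beta u}-e^{-\delta u}\bigr)w'(x)\Bigr].
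\end{equation}
By \eqref{eq:sign} we have $(\hat l(x)-l)\,p(x)\le0$. Since $|e^{-\beta u}-e^{-\delta u}|\le|\beta-\delta|\,u$ for $u\ge0$,
\begin{equation}\label{eq:D}
D(u,x,l)\le Ku\quad\text{for }u\ge0,\qquad D\bigl(u,x,\hat l(x)\bigr)=0.
\end{equation}
The case $u=0$ is \eqref{eq:H1}. Under any control,
\begin{equation}\label{eq:tail}
\bigl|\nu^r(T\wedge\tau,X_{T\wedge\tau})-\lambda(1-\alpha)\bigr|\le e^{-\delta(T-r)}\|v\|_\infty+|\lambda|e^{-\beta(T-r)}\|w-1\|_\infty,
\end{equation}
because the left-hand side vanishes on $\{\tau\le T\}$. This proves \eqref{eq:H3}.

Now let $X$ be controlled by $l_h$ and let $T>t+h$. We apply It\^o's formula to $v(X)$ and $w(X)$ and use the product rule. The stochastic integrals have bounded integrands, and the term $D$ vanishes after time $t+h$. So \eqref{eq:defect} gives
\begin{multline*}
\E_{t,x}\left[\nu^t(T\wedge\tau,X_{T\wedge\tau})+\int_t^{T\wedge\tau}H\bigl(t,s,l_h(s,X_s)\bigr)\,ds\right]\\
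=\nu(t,t,x)+\E_{t,x}\left[\int_t^{(t+h)\wedge\tau}D\bigl(s-t,X_s,l(s,X_s)\bigr)\,ds\right].
\end{multline*}
As $T\to\infty$, the left-hand side tends to $J(t,x,l_h)$ by \eqref{eq:JH}, \eqref{eq:tail} and monotone convergence. By \eqref{eq:D}, the last expectation is zero for $l=\hat l$ and at most $Kh^2/2$ in general. Both remaining claims follow.
\end{proof}

\begin{remark}
In \cite[eq.~(18)]{ST}, the limit of the difference quotient is identified with a quantity depending on the single value $l(t,x)$. This identification needs some continuity of $l$, since changing $l$ at one point does not change the reward. The estimate \eqref{eq:D} is made before any limit in $h$ is taken and covers all Borel controls.
\end{remark}

\section{Solution approach without concavity}\label{sec:sol}

It remains to solve \eqref{eq:ode} and to find a threshold for which \eqref{eq:sign} holds. Let $a_1>0>a_2$ and $c_1>0>c_2$ be the roots of $\kappa\rho^2+\mu\rho=\delta$ and of $\kappa\rho^2+\mu\rho=\beta$, respectively. Let $b_2$ and $d_2$ be the negative roots of $\kappa\rho^2+(\mu-L)\rho=\delta$ and of $\kappa\rho^2+(\mu-L)\rho=\beta$. Put
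\[
f(y)=e^{a_1y}-e^{a_2y},\qquad
k(y)=\frac{(c_1-d_2)e^{-c_2y}+(d_2-c_2)e^{-c_1y}}{c_1-c_2},\qquad
\eta(y)=\frac{L/\delta}{f(y)/f'(y)-1/b_2}.
\]
On $[0,\infty)$ these functions are strictly monotone.
\begin{itemize}
\item[-] We have $f(0)=0$ and $f'>0$. With $\zeta=e^{-(a_1-a_2)y}$, the ratio $f/f'=(1-\zeta)/(a_1+|a_2|\zeta)$ increases strictly in $y$. So $\eta$ is positive and strictly decreasing.
\item[-] From $\kappa d_2^2+\mu d_2-\beta=Ld_2<0$ we get $c_2<d_2<c_1$, so $k$ is convex. As $k(0)=1$ and $k'(0)=-d_2>0$, it is positive and strictly increasing.
\end{itemize}
For any $b\ge0$ define
\begin{equation}\label{eq:vw}
v(x)=\begin{cases}\eta(b)\,\dfrac{f(x)}{f'(b)}, & x<b,\\[2ex] \dfrac L\delta+\dfrac{\eta(b)}{b_2}\,e^{b_2(x-b)}, & x\ge b,\end{cases}
\qquad
w(x)=\begin{cases}\dfrac{k(b-x)}{k(b)}, & x<b,\\[2ex] \dfrac{e^{d_2(x-b)}}{k(b)}, & x\ge b.\end{cases}
\end{equation}
Each branch solves its equation in \eqref{eq:ode} by the choice of the exponents. At $x=b$ the branches of $v$ have the same value, by the definition of $\eta$, and the same slope $\eta(b)$. Those of $w$ have value $1/k(b)$ and slope $d_2/k(b)$. Hence $(v,w)$ is a regular solution of \eqref{eq:ode}, and
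\begin{equation}\label{eq:mono}
v\text{ increases from }0\text{ to }L/\delta,\qquad w\text{ decreases from }1\text{ to }0.
\end{equation}
The value of $p$ at its own threshold is
\begin{equation}\label{eq:G}
G(b):=p(b)=\eta(b)+\frac{\lambda d_2}{k(b)}-1,\qquad\text{and}\qquad G(0)=-b_2\frac L\delta+\lambda d_2-1.
\end{equation}

\begin{remark}
These are the functions of \cite{ST}. Expanding $\eta$ and $k$ turns \eqref{eq:G} into
\[
G(b)=\frac L\delta\,\frac{(-b_2)(a_1e^{a_1b}-a_2e^{a_2b})}{(a_1-b_2)e^{a_1b}+(b_2-a_2)e^{a_2b}}
+\lambda\,\frac{(c_2-c_1)d_2e^{(c_1+c_2)b}}{(d_2-c_1)e^{c_1b}+(c_2-d_2)e^{c_2b}}-1,
\]
which is their equation (26). Their $V_1$ and $V_2$ are $v$ and $\lambda(w-1)$, so \eqref{eq:nu} is their candidate (29), with coefficients
\[
A_1=\frac{\eta(b)}{f'(b)},\quad B_2=\frac{\eta(b)e^{-b_2b}}{b_2},\quad C_1=\frac{\lambda(d_2-c_2)e^{-c_1b}}{(c_1-c_2)k(b)},\quad D_2=\frac{\lambda e^{-d_2b}}{k(b)}.
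\]
\end{remark}

The next lemma is the key step. It holds for every threshold, whether or not $G(b)=0$.

\begin{lemma}[Single crossing]\label{lem:cross}
Let $b\ge0$ and $y>0$. If $p(y)\ge0$, then $p>0$ on $[0,y)$.
\end{lemma}

\begin{proof}
Adding $\lambda$ times the second equation of \eqref{eq:ode} to the first gives
\[
\kappa p'+(\mu-\hat l)\,p=R,\qquad R:=\delta v+\lambda\beta w-\mu,
\]
and $R$ is increasing by \eqref{eq:mono} and $\lambda\le0$. With $m(x)=\exp\bigl(\kappa^{-1}\int_0^x(\mu-\hat l(\xi))\,d\xi\bigr)$, the continuous function $mp$ satisfies
\[
\kappa\,(mp)'=mR\qquad\text{except possibly at }b.
\]
Since $p$ tends to $-1$ at infinity, $mp$ falls from a non-negative value at $y$ to a negative value further right. So $R$ is negative somewhere to the right of $y$, and therefore on all of $[0,y]$. Thus $mp$ decreases strictly on $[0,y]$, and $m(x)p(x)>m(y)p(y)\ge0$ for $x<y$.
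\end{proof}

\begin{lemma}\label{lem:root}
If $G(0)>0$, then $G$ has exactly one positive zero.
\end{lemma}

\begin{proof}
The function $G$ is continuous. It is strictly decreasing, because $\eta$ is strictly decreasing, $k$ is increasing and $\lambda d_2\ge0$. If $G(b)\ge0$ for some $b>0$, then Lemma \ref{lem:cross} with $y=b$ shows that $v+\lambda w$ has slope above one on $[0,b)$. By \eqref{eq:mono} its total increase is $L/\delta-\lambda$, so $b<L/\delta-\lambda$. Hence $G(L/\delta-\lambda)<0$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the reward \eqref{eq:J} with constants $\mu\in\R$, $\sigma,\delta,\beta,L>0$, $\lambda\le0$ and $0<\alpha\le1$. If
\begin{equation}\label{eq:cond}
-b_2\frac L\delta+\lambda d_2-1>0,
\end{equation}
then $G(b)=0$ has a unique positive solution $b^*$. If \eqref{eq:cond} fails, put $b^*=0$. In both cases, let $\nu$ be given by \eqref{eq:nu} and \eqref{eq:vw} with $b=b^*$, and let
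\[
\hat l(t,x)=\begin{cases}0,&0\le x<b^*,\\ L,&x\ge b^*.\end{cases}
\]
Then $\nu$ solves the extended HJB system of Definition \ref{def:hjb} with control $\hat l$. The control $\hat l$ is an equilibrium in the sense of Definition \ref{def:eq}, with value function $\nu(t,t,x)$, and the bound \eqref{eq:gain} holds.
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} reads $G(0)>0$, so the first claim is Lemma \ref{lem:root}. Take $b=b^*$. In both cases $p(b^*)=G(b^*)\le0$, so Lemma \ref{lem:cross} excludes $p(y)\ge0$ for any $y>b^*$. If $b^*>0$, then $p(b^*)=0$, and the same lemma gives $p>0$ on $[0,b^*)$. This is \eqref{eq:sign}, and Theorem \ref{thm:ver} applies.
\end{proof}

\subsection{A penalty on the ruin probability}

For $\mu>L$, \cite{ST} also consider the limiting case $\beta=0$. There $e^{-\beta(\tau-t)}$ in \eqref{eq:J} is replaced by $1_{\{\tau<\infty\}}$, and the right-hand side of \eqref{eq:H3} by $\lambda(P_{t,x}(\tau<\infty)-\alpha)$. Theorem \ref{thm:main} remains true in this case. We have $c_1=0$, $c_2=-\mu/\kappa$ and $d_2=-(\mu-L)/\kappa<0$, so the construction and both lemmas are unchanged, as are \eqref{eq:defect} and \eqref{eq:D}.

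Only \eqref{eq:tail} needs a substitute. Every control leaves a drift of at least $\mu-L>0$, so $X_T\to\infty$ almost surely on $\{\tau=\infty\}$. Therefore $\nu^r(T\wedge\tau,X_{T\wedge\tau})$ converges boundedly to $\lambda(1_{\{\tau<\infty\}}-\alpha)$. This gives the modified condition \eqref{eq:H3} and, since now $H(t,s,l)=e^{-\delta(s-t)}l$, the passage $T\to\infty$ in the proof of Theorem \ref{thm:ver}.

\section{Conclusion}

For constant coefficients and a bounded dividend rate, the equilibrium of \cite{ST} follows from the monotonicity of its two components. The discount rates enter the equation for $p$ only through the increasing function $\delta v+\lambda\beta w-\mu$, so the sign of $p$ is as easy to determine for two rates as for one. Their difference appears only in the verification, where it allows a deviation to gain at most order $h^2$. As in \cite{ST}, uniqueness refers to the zero of $G$, and no claim is made that there are no other equilibria in $\Theta$.

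\end{document}
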